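# FestinaLente: Exact Viterbi Decoding in Almost Linear Time for Perturbed Transition Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Esposito and Radicioni (2009) proved that their `CarpeDiem` algorithm finds the best sequence of $T$ labels, out of $K$ possible ones, in $O(TK^2)$ time in the worst case and $O(TK\log K)$ time in the best case. For almost every transition matrix, however, some sequences force it to take quadratic time.

We present `FestinaLente`, an exact algorithm that keeps both guarantees and adds a third. Take an arbitrary transition matrix and perturb it once with Gaussian noise whose standard deviation is $1/\phi$ times the range of its entries. With high probability, the following bounds then hold on *every* sequence. If $\phi=o(\sqrt{\log K})$, decoding takes $K^{1+o(1)}$ time per observation, online, once the matrix has been sorted. For every $\phi$, it costs as much as $\tilde O((1+\phi)^2)$ ordinary matrix products, and takes $O((1+\phi)^2TK^{1+\varepsilon})$ time when $T$ is at least a suitable power of $K$. A converse reduction shows that Boolean matrix multiplication reduces to computing the Viterbi table once $\phi$ exceeds a constant times $\sqrt{\log K}$.

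**Keywords:** Viterbi algorithm, sequence labeling, exact inference, smoothed analysis, matrix multiplication

## 1. Introduction

A sequential classifier weighs two kinds of evidence: how well a label fits the current observation, and how well it follows the previous label. The Viterbi algorithm (Viterbi, 1967) finds the labeling that best combines the two in $\Theta(TK^2)$ time. The observations contribute only $TK$ numbers, so with a large label set decoding is far more expensive than reading the data.

`CarpeDiem` (Esposito and Radicioni, 2009) narrows this gap by skipping labels that the observations rule out. By Theorem 3 of that paper, its running time is $O(TK\log K)$ in the best case and $O(TK^2)$ in the worst. The theorem does not say which models are fast on all inputs. In fact, whenever the transition matrix has a unique largest entry, there are observations on which `CarpeDiem` is quadratic (Section 5).

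In this paper we introduce `FestinaLente`, which is fast on all inputs for nearly all matrices close to any given one. Let an adversary choose transition weights in an interval of length $W$. Add independent Gaussian noise of standard deviation $\sigma$ to them, and put $\phi=W/\sigma$. The adversary then sees the noise and chooses the observations. With high probability, the perturbed model is decoded exactly at the following cost.

| Noise level | Sequence length | Time per observation |
|---|---|---|
| $\phi=o(\sqrt{\log K})$ | any, after sorting the matrix | $K^{1+o(1)}$, online |
| any $\phi$ | $T\ge K$ | $\tilde O((1+\phi)^2K^{1.372})$ |
| any $\phi$ | $T\ge K^{C(\varepsilon)}$ | $O((1+\phi)^2K^{1+\varepsilon})$ |

The first line covers every fixed relative noise level, however small. Its exponent is optimal, since the $K$ scores of each observation must be read. Our improvement concerns this smoothed setting: we do not lower the worst case over all matrices.

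Section 2 fixes the notation and Section 3 reviews earlier work. Section 4 describes the algorithm and states its properties. Section 5 gives lower bounds and Section 6 concludes. Soundness, complexity and the lower bounds are proved in Appendices A, B and C.

## 2. Preliminaries

We adopt the terminology of Esposito and Radicioni (2009), and assume $K,T\ge2$.

**Definition 1** *A layered graph has $T$ layers, each containing the labels $1,\dots,K$. Label $i$ in layer $t$ has a real* vertical weight *$s_t(i)$. The transition from label $j$ to label $i$ in the next layer has a real* horizontal weight *$A_{ij}$. A path picks one label per layer, and its reward is the sum of its weights.*

Write $(A\otimes v)_i=\max_j(A_{ij}+v_j)$. The best rewards of the partial paths ending in layer $t$ form the vector $\gamma_t$ given by

$$\gamma_1=s_1,\qquad \gamma_t=s_t+A\otimes\gamma_{t-1}. \tag{1}$$

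We call $\gamma_1,\dots,\gamma_T$ the *Viterbi table*. An optimal path can be traced back through it in $O(TK)$ time. Inequalities between vectors, and operations between a vector and a scalar, are meant entrywise.

The *range* of a matrix is its largest entry minus its smallest. A *$\sigma$-perturbation* of a collection of weights adds an independent $N(0,\sigma^2)$ variable to each.

We count additions, subtractions and comparisons of reals, and standard operations on words of $O(\log(KT))$ bits. The notation $\tilde O$ hides powers of $\log(KT)$.

Let $M(K,T)$ bound the time needed to multiply a $K\times K$ matrix by a $K\times T$ matrix with word-size integer entries. Let $B(K,T)$ bound the time for the Boolean product. Both are taken to be at least $K^2+KT$. We use two known bounds.

- For $T\ge K$, we have $M(K,T)=O(TK^{1.372})$ (Alman et al., 2025).
- For every $\varepsilon>0$ there is an integer $C\ge1$ with $M(K,K^C)=O(K^{C+1+\varepsilon/2})$ (Lotti and Romani, 1983).

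A recent preprint (OpenAI, 2026) improves the first bound to $TK^{5/4+o(1)}$, and the second line of the table above improves with it. From now on $\varepsilon$ and $C$ are fixed.

## 3. Related Work

Staggered decoding (Kaji et al., 2010), like `CarpeDiem`, is an exact pruning method whose gains depend on the observations. For arbitrary inputs with a fixed transition matrix, Cairo et al. (2016) obtain $O(TK^2/\log K)$ time after polynomial preprocessing. Backurs and Tzamos (2017) save a factor $2^{\Omega(\sqrt{\log K})}$ when the matrix has few distinct entries.

Backurs and Tzamos also reduce the minimum-weight triangle problem to decoding. The hypothesis behind their lower bound was refuted by Alman and Vassilevska Williams (2026), who obtained a small polynomial saving for the $(\min,+)$ product. The reduction still shows that decoding *every* instance in matrix multiplication time would solve minimum-weight triangle in that time, which is not known to be possible. Jin (2026) gives a worst-case polynomial saving for the Boolean analogue of decoding, automaton acceptance, with time $O(K^{2.8})$ for $T=K$. That result is incomparable with ours.

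The closest average-case results exploit sorted weights. McAuley and Caetano (2011) obtain $O(K^{3/2})$ expected time per layer when the orderings of the matrix rows and of the incoming vector are independent. Felzenszwalb and McAuley (2011) compute the $(\min,+)$ product of two matrices with independent uniform entries in $O(K^2\log K)$ expected time. Our online procedure also scans sorted lists. Its analysis allows an arbitrary underlying matrix and vectors that depend on the noise. Such dependence arises in decoding, because $\gamma_t$ is a function of $A$.

We borrow several other ideas:

- Smoothed analysis is due to Spielman and Teng (2004). That noise leaves few competitors near a maximum is used by Beier and Vöcking (2006) and Miller et al. (2015).
- Decoding blocks separately and repairing them afterwards appears in Maleki et al. (2014). Their speedup relies on blocks forgetting their initial vector, which we do not need.
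- Computing $(\max,+)$ products of small integers by ordinary products goes back to Yuval (1976) and Alon et al. (1997). Bringmann et al. (2019) use an approximate product to guide an exact one.
- Our listing procedure combines bitwise witness recovery (in the spirit of Seidel, 1995), group testing by residue classes (Eppstein et al., 2007), and repeated removal of low-degree vertices (Barenboim and Elkin, 2010).

To our knowledge, the new ingredients are the gradual repair of blocks in Section 4.3 and the two estimates that hold for all vectors at once, Lemmas 7 and 9.

## 4. The `FestinaLente` Algorithm

Fast matrix multiplication helps when many vectors are available together, whereas (1) reveals them one at a time. We therefore start from guesses for many layers and correct them slowly. A small correction can only promote a transition that was already close to winning. Such transitions can be listed for all layers together, and noise ensures that there are few of them.

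**Definition 2** *For $v\in\mathbb R^K$ and $\eta>0$, the* near-tie graph *is the bipartite graph between the rows and the columns of $A$ with edge set*

$$N_\eta(v)=\{(i,j): A_{ij}+v_j\ge (A\otimes v)_i-\eta\}.$$

*A graph is* $d$-sparse *if, for every $n$, any $n$ vertices span at most $dn$ edges.*

### 4.1 Main Procedure

`FestinaLente` divides its steps equally among three tasks, and returns the first path that any of them produces.

1. Run `CarpeDiem`.
2. Evaluate (1) layer by layer with Algorithm 1.
3. For all powers of two $r,d\le K$, run Algorithm 2 on the whole sequence and, separately, on consecutive chunks of $K^C$ layers. These $O(\log^2K)$ runs share their time equally, and a run that aborts is dropped.

In a chunked run, the vertical weights of the first layer $t$ of each chunk are replaced by $\gamma_t$. This vector is computed from the previous chunk in $O(K^2)$ time.

If the horizontal weights vary with $t$, only the first task is run.

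### 4.2 Algorithm 1: Scanning Strategy

The rows and the columns of $A$ are sorted once, in $O(K^2\log K)$ time. The entries of a row or column that exceed a threshold can then be read in time proportional to their number, plus one. The following procedure computes $u=A\otimes v$.

> **Algorithm 1.** Order the columns so that $v_{j_1}\ge\dots\ge v_{j_K}$. For each row $i$, set $m_i\leftarrow A_{ij_1}$ and $u_i\leftarrow m_i+v_{j_1}$.
>
> For $k=1,2,4,\dots$, while $k<K$:
>
> 1. Let $J'=\{j_{k+1},\dots,j_{\min(2k,K)}\}$. Let $I$ consist of $k$ rows with the smallest $m_i$, and let $\tau=\max_{i\in I}m_i$.
> 2. Read the entries greater than $\tau$ in each column of $J'$. Read the entries greater than $m_i$ in each row $i\in I$.
> 3. For each entry $(i,j)$ read with $j\in J'$, set $m_i\leftarrow\max(m_i,A_{ij})$ and $u_i\leftarrow\max(u_i,A_{ij}+v_j)$.

Treating the $k$ worst rows separately protects the procedure against an adversarial order of the columns.

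### 4.3 Algorithm 2: Merging Strategy

Let $R$ be the range of $A$. We assume $R>0$, since otherwise the layers are independent. Subtracting a constant from $A$ changes neither the optimal paths nor the near ties, and shifts each $\gamma_t$ by a known amount. So in Algorithms 2 and 3 we assume $A_{ij}\in[0,R]$.

Put $\delta=R/r$. The division can be avoided by doubling all weights $\log_2r$ times.

The *blocks of level $\ell$* are the consecutive intervals of $2^\ell$ layers, of which the last may be shorter. The algorithm keeps one vector $G_t$ per layer.

> **Algorithm 2.** Set $G_t\leftarrow s_t$ for all $t$.
>
> For $\ell=0,\dots,\lceil\log_2T\rceil-1$, pair the first block of level $\ell$ with the second, the third with the fourth, and so on. Process all pairs together. For each pair, let $p$ be the first layer of its right block.
>
> 1. Call Algorithm 3 on the vectors $G_{p-1}$. Using the listed transitions, compute $x=A\otimes G_{p-1}-\mu$, where $\mu=\max_jG_{p-1}(j)$.
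> 2. For $k=1,\dots,r$:
>    - Call Algorithm 3 on all current vectors $G_t$ of the right blocks, obtaining edge lists $E_t$.
>    - Set $G_p\leftarrow s_p+\min(x,k\delta)$.
>    - For the other layers $t$ of the right block, from left to right, set $G_t(i)\leftarrow s_t(i)+\max_{j:(i,j)\in E_{t-1}}\big(A_{ij}+G_{t-1}(j)\big)$ for all $i$.
> 3. Add $\mu$ to every $G_t$ in the right block.

### 4.4 Algorithm 3: Listing Strategy

This procedure receives at most $T$ vectors. For each vector $v$, define the integers

$$a_{ij}=\Big\lfloor \frac{A_{ij}}{\delta}\Big\rfloor,\qquad b_j=\Big\lfloor \frac{v_j-\max_h v_h}{\delta}\Big\rfloor,\qquad c=a\otimes b,$$

and the graph

$$E(v)=\{(i,j):a_{ij}+b_j\ge c_i-2\}.$$

Let $\mathcal F$ be the family of residue classes of $\{1,\dots,K\}$ modulo each of the first $4d\lceil\log_2K\rceil+1$ primes.

> **Algorithm 3.** Process all graphs $E(v)$ together. Initially all $2K$ vertices of each graph are *active*. Repeat $\lceil\log_2(2K)\rceil$ times:
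>
> 1. For each active vertex $w$ and each $F\in\mathcal F$, compute $z_{w,F}$, the bitwise OR of the labels of the active neighbors of $w$ in $F$.
> 2. Let $D_w$ be the set of those values $z_{w,F}$ that are labels of active neighbors of $w$. Call $w$ *settled* if $|D_w|\le4d$ and $z_{w,F}=0$ for every $F$ disjoint from $D_w$.
> 3. For each settled $w$, output its edges to $D_w$. Then deactivate all settled vertices.
>
> Abort if an active vertex remains in any graph.

Step 1 is carried out by matrix multiplication, as explained in Lemma 5.

### 4.5 Example

Consider two labels, with reward 2 for keeping a label and 0 for changing it. Take $r=2$, so $\delta=1$. Suppose a right block has $s_p=(0,3.5)$ and its left neighbor delivers $x=(2,0)$.

At first, label 1 in layer $p+1$ is reached with reward 2 from label 1 and with reward 3.5 from label 2. The gap exceeds $\delta$, so the first correction cannot change the winner. After that correction the rewards are 3 and 3.5. The losing transition is now a near tie and is sure to be listed. The second correction makes it win with reward 4.

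### 4.6 Algorithm Properties

Correctness does not depend on any noise.

**Theorem 1** *`FestinaLente` is deterministic and returns an optimal path on every input. Its running time is at most a constant times that of `CarpeDiem`. In particular, it is $O(TK^2)$ in the worst case and $O(TK\log K)$ in the best case.*

The next theorem is our main result.

**Theorem 2** *Let $\bar A$ be any real $K\times K$ matrix of range at most $W$. Let $A$ be a $\sigma$-perturbation of $\bar A$, and let $\phi=W/\sigma$. With probability $1-O(K^{-3})$ over $A$, simultaneously for all $T$ and all vertical weights, the running time of `FestinaLente` satisfies each of the following bounds:*

*(a) $O\big(K^2\log K+2^{O(\phi\sqrt{\log K})}\,TK\log^2K\big)$;*

*(b) $\tilde O\big((1+\phi)^2M(K,T)\big)$;*

*(c) $O\big((1+\phi)^2\,TK^{1+\varepsilon}\big)$, provided $T\ge K^C$.*

*Bound (a) is attained by Algorithm 1 alone, which computes $\gamma_t$ before reading $s_{t+1}$.*

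The proof of (a) also covers matrices with independent entries from *any* common distribution. With high probability, such a matrix, once sorted, is decoded in $O(TK\log^2K)$ time on every sequence. This is within one logarithm of the best-case bound for `CarpeDiem`.

The noise may also lie in the observations, leaving the model untouched.

**Theorem 3** *Let $A$ be any matrix of range at most $W$. Let the vertical weights be a $\sigma$-perturbation of arbitrary reals, and let $\phi=W/\sigma$. Then bound (b) holds with probability at least $1-(KT)^{-2}$.*

## 5. Comparison with `CarpeDiem` and Lower Bounds

Theorem 2 could not have come from a better analysis of `CarpeDiem`. Every $\sigma$-perturbation satisfies the following hypothesis with probability one.

**Proposition 1** *If $A$ has a unique largest entry, then for every $T\ge2$ there are vertical weights on which `CarpeDiem` takes $\Omega(TK^2)$ time.*

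Bound (a) stops being almost linear when $\phi$ reaches the order of $\sqrt{\log K}$. At that point Boolean matrix multiplication becomes a special case of the problem. The reductions below are randomized, in that they draw the Gaussian noise themselves.

**Theorem 4** *Let $K=2n$, $T=2m$ and $\phi\ge35\sqrt{\ln K}$. In the setting of Theorem 2, the following reductions take $O(K^2+KT)$ time and succeed with probability at least $1-2K^{-4}$.*

*(i) The Boolean product of an $n\times n$ matrix and an $n\times m$ matrix reduces to computing the Viterbi table. Column $\ell$ of the second factor is needed only at layer $2\ell-1$, and column $\ell$ of the product is known after layer $2\ell$.*

*(ii) For $m=n$, detecting a triangle in an $n$-vertex graph reduces to finding an optimal path.*

Algorithm 2 can be implemented with Boolean products alone (Lemma 5). Hence, for $35\sqrt{\ln K}\le\phi\le(\log K)^{O(1)}$, computing the Viterbi table and multiplying Boolean matrices have the same complexity up to logarithmic factors.

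Part (i) also shows that an almost linear *online* algorithm in this range would solve online Boolean matrix-vector multiplication (Henzinger et al., 2015) in $n^{1+o(1)}$ time per vector.

## 6. Conclusions

`CarpeDiem` is fast when the observations are decisive. `FestinaLente` is also fast when the model is slightly generic, whatever the observations are. At any fixed relative noise level it decodes online in $K^{1+o(1)}$ time per layer. At noise levels as small as $K^{-o(1)}$, it takes $K^{1+\varepsilon+o(1)}$ time per layer on long sequences.

The new bounds require finite horizontal weights that do not vary over time, and the path returned is optimal for the perturbed instance. The results are asymptotic and we report no experiments. Bounds (b) and (c) inherit the large constants of fast matrix multiplication. We leave open whether their quadratic dependence on $\phi$ can be reduced.

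## Appendix A. Soundness

**Lemma 1** *Algorithm 1 computes $A\otimes v$ for all $A$ and $v$.*

**Proof** We show that at the start of stage $k$, with $J=\{j_1,\dots,j_k\}$,

$$m_i=\max_{j\in J}A_{ij},\qquad u_i=\max_{j\in J}(A_{ij}+v_j).$$

This holds for $k=1$. Consider an entry $(i,j)$ with $j\in J'$ that is not read. If $i\in I$, then $A_{ij}\le m_i$. If $i\notin I$, then $A_{ij}\le\tau\le m_i$.

In both cases some $h\in J$ has $A_{ih}\ge A_{ij}$, and $v_h\ge v_j$ by the ordering. The entry can therefore raise neither maximum. After the stage both equalities hold for $J\cup J'$. ■

**Lemma 2** *For every $v$, we have $N_\delta(v)\subseteq E(v)\subseteq N_{4\delta}(v)$.*

**Proof** Let $y_{ij}=(A_{ij}+v_j-\max_hv_h)/\delta$ and $y_i^*=\max_jy_{ij}$. Rounding gives

$$y_{ij}-2<a_{ij}+b_j\le y_{ij},\qquad y_i^*-2<c_i\le y_i^*.$$

If $y_{ij}\ge y_i^*-1$, then $a_{ij}+b_j>c_i-3$. Both sides are integers, so $(i,j)\in E(v)$. If $(i,j)\in E(v)$, then $y_{ij}\ge c_i-2>y_i^*-4$. ■

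**Lemma 3** *If Algorithm 3 does not abort, it lists every $E(v)$ exactly, and each has at most $8dK$ edges. It does not abort if $N_{4\delta}(v)$ is $d$-sparse for every input vector $v$.*

**Proof** Let $D$ be a set of at most $4d$ labels, and let $j\notin D$. Each difference $|j-h|$ with $h\in D$ has at most $\log_2K$ prime divisors. One of our primes thus divides none of these differences. Hence

$$\text{some } F\in\mathcal F \text{ contains } j \text{ and is disjoint from } D. \tag{2}$$

Suppose $w$ is settled but has an active neighbor $j\notin D_w$. Then (2) gives a set $F$ disjoint from $D_w$ that contains $j$. Labels are nonzero, so $z_{w,F}\ne0$, a contradiction. A settled vertex therefore reports all its active neighbors. If no vertex remains active, each edge was reported in the first round in which one of its ends was settled. Each of the $2K$ vertices reports at most $4d$ edges.

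Conversely, suppose $w$ has at most $4d$ active neighbors. By (2), each of them is the only active neighbor of $w$ in some $F$, and so belongs to $D_w$. Thus $w$ is settled.

If $N_{4\delta}(v)$ is $d$-sparse, so is $E(v)$ by Lemma 2. Among $n>0$ active vertices the degrees then sum to at most $2dn$, so fewer than $n/2$ of them exceed $4d$. No vertex survives $\lceil\log_2(2K)\rceil$ rounds. ■

**Lemma 4** *Let $v\le v'\le v+\delta$. Then $A\otimes v\le A\otimes v'\le A\otimes v+\delta$. Moreover, if $j$ attains $(A\otimes v')_i$, then $(i,j)\in E(v)$.*

**Proof** The first claim follows by taking maxima. For the second,

$$A_{ij}+v_j\ge A_{ij}+v_j'-\delta=(A\otimes v')_i-\delta\ge(A\otimes v)_i-\delta.$$

So $(i,j)\in N_\delta(v)\subseteq E(v)$. ■

**Proof of Theorem 1** For a layer $p$ and a vector $x$, define

$$g^{p,x}_p=s_p+x,\qquad g^{p,x}_t=s_t+A\otimes g^{p,x}_{t-1}\quad(t>p).$$

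Consider a run of Algorithm 2 that does not abort. We claim that at the start of level $\ell$ we have $G_t=g^{p,0}_t$, where $p$ is the first layer of the level-$\ell$ block containing $t$. This is clear for $\ell=0$.

Take a pair of blocks starting at layers $q<p$. By Lemma 4 with $v'=v$, Step 1 computes $x$ correctly. Since $A_{ij}\in[0,R]$, we have $0\le x\le R$. The vectors $x^k=\min(x,k\delta)$ therefore satisfy

$$x^0=0,\qquad x^r=x,\qquad x^{k-1}\le x^k\le x^{k-1}+\delta.$$

Applying the first claim of Lemma 4 layer by layer gives

$$g^{p,x^{k-1}}_t\le g^{p,x^k}_t\le g^{p,x^{k-1}}_t+\delta\qquad\text{for all }t\ge p. \tag{3}$$

Suppose iteration $k$ starts with $G_t=g_t^{p,x^{k-1}}$ on the right block, as it does for $k=1$. By (3) and the second claim of Lemma 4, the list $E_t$ contains a maximizing transition for every entry of $A\otimes g_t^{p,x^k}$. The left-to-right pass thus produces $G_t=g_t^{p,x^k}$.

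After Step 3 we have $G_t=g_t^{p,x+\mu}$. This equals $g_t^{q,0}$, because $x+\mu=A\otimes g^{q,0}_{p-1}$. Left blocks and unpaired blocks need no change, so the claim holds at the next level.

At the end $G_t=g_t^{1,0}=\gamma_t$. Chunked runs are correct by induction on the chunks, and Algorithm 1 is correct by Lemma 1. `CarpeDiem` is correct and has the stated running times by Theorems 1 and 3 of Esposito and Radicioni (2009). It receives one third of all steps. ■

## Appendix B. Complexity

We first bound the cost of Algorithm 2, and then study the effect of the noise.

**Lemma 5** *For $r,d\le K$, Algorithm 2 takes $\tilde O(r^2d^2M(K,T))$ time. With Boolean products alone it takes $\tilde O(r^3d^2B(K,T))$ time.*

**Proof** By a *small product* we mean the $(\max,+)$ product of $a$ or $a^{\mathsf T}$ with at most $T$ vectors whose entries lie in $\{-r-2,\dots,0\}\cup\{-\infty\}$.

To compute one, encode $a_{ij}\in\{0,\dots,r\}$ as the monomial $X^{a_{ij}}$. Encode a finite vector entry $e$ as $X^{e+r+2}$, and encode $-\infty$ as 0. In the ordinary product of the encoded matrices, each entry has degree at most $2r+2$ and coefficients in $\{0,\dots,K\}$. Its degree reveals the required maximum.

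Work modulo a prime that exceeds $2K+2$ and is $O(K)$. Evaluate at $2r+3$ points, multiply the resulting matrices, and apply fast interpolation to each entry. This takes $\tilde O(rM(K,T))$ time. Alternatively, one Boolean product for each pair of values gives $O(r^2B(K,T))$ time.

Now consider Algorithm 3. Since $\max_jb_j=0$, we have $0\le c_i\le r$. If $b_j<-r-2$, then $a_{ij}+b_j<c_i-2$ for all $i$. Replacing such a $b_j$ by $-\infty$ changes neither $c$ nor $E(v)$. The remaining floors are found by binary search, and one small product gives all the vectors $c$.

Let $S$ be a set of vertices on one side, which may depend on $v$. Row $i$ has a neighbor in a set $S$ of columns exactly when

$$\max_{j\in S}(a_{ij}+b_j)\ge c_i-2.$$

Column $j$ has a neighbor in a set $S$ of rows exactly when

$$\max_{i\in S}(a_{ij}-c_i)+b_j\ge-2.$$

After setting the vector entries outside $S$ to $-\infty$, one small product answers either question for all vertices and all vectors.

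Bit $h$ of $z_{w,F}$ is the answer to such a question, with $S$ the active members of $F$ whose bit $h$ is 1. We have $|\mathcal F|=\tilde O(d^2)$, and there are $O(\log K)$ bits and rounds. So Algorithm 3 uses $\tilde O(d^2)$ small products.

Its Step 2 takes $\tilde O(d^2)$ time per vertex: adjacency is checked in constant time, and the classes meeting $D_w$ can be marked one prime at a time. This adds $\tilde O(d^2KT)$ per call.

Algorithm 2 makes $(r+1)\lceil\log_2T\rceil$ calls to Algorithm 3. By Lemma 3, it does $O(dKT)$ further work per call. ■

**Definition 3** *A random variable $Y$ is* $\lambda$-spread *if, for all real $y$,*

$$\Pr[y-\lambda<Y\le y]\le\Pr[Y>y]+1/K.$$

Adding a constant to $Y$ preserves this property. In terms of the tail $Q(y)=\Pr[Y>y]$, it reads

$$Q(y-\lambda)+1/K\le2\big(Q(y)+1/K\big). \tag{4}$$

**Lemma 6** *A Gaussian variable of standard deviation $\sigma$ is $\lambda$-spread for $\lambda=\sigma/(2\sqrt{2\ln K}+4)$.*

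**Proof** We may assume the variable is standard. Put $\beta=\sqrt{2\ln K}$. If $y-\lambda\ge\beta$, then $Q(y-\lambda)\le e^{-\beta^2/2}=1/K$, and (4) holds.

Otherwise $y\le\beta+1$. The Gaussian hazard rate $-Q'(z)/Q(z)$ is at most $\max(z,0)+1$, hence at most $\beta+2$ for $z\le y$. Integrating over $[y-\lambda,y]$ gives $Q(y-\lambda)\le e^{1/2}Q(y)\le2Q(y)$. ■

**Lemma 7** *Let $A=\bar A+\xi$, where $\bar A$ has range at most $W$ and the $\xi_{ij}$ are independent, identically distributed and $\lambda$-spread. Put $\rho=2^{\lceil W/\lambda\rceil}$. With probability $1-O(K^{-3})$, Algorithm 1 takes $O(\rho K\log^2K)$ time for all $v$. If $W=0$, this holds with $\rho=1$ for every distribution.*

**Proof** Shifting $A$ does not affect which entries are read, so assume $\bar A_{ij}\in[0,W]$. Let $Q$ be the tail of the noise. By the quantile transform, we may generate the noise from independent uniform variables $U_{ij}\in(0,1)$ so that

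$$\xi_{ij}>y\iff U_{ij}<Q(y).$$

We use two properties of $U$.

*(U1) For every $z\ge0$, each row and each column of $U$ has $O(Kz+\log K)$ entries below $z$.*

It suffices to consider $z=h/K$ for $h=1,\dots,K$. The count is then binomial with mean $h$. By the Chernoff bound, it exceeds $6h+5\log_2K$ with probability at most $K^{-5}$. There are $2K^2$ cases, so (U1) fails with probability at most $2K^{-3}$.

*(U2) For all sets $I$ of rows and $J$ of columns with $|I|=|J|\ge1$, we have $\sum_{i\in I}\min_{j\in J}U_{ij}\le14\ln K$.*

Fix $I$ and $J$ of size $k$. The variables $\pi_i=\min_{j\in J}U_{ij}$ are independent and satisfy $\Pr[k\pi_i>y]\le e^{-y}$. Thus $\mathbb E\,e^{k\pi_i/2}\le2$. By Markov's inequality, their sum exceeds $14\ln K$ with probability at most $2^kK^{-7k}$. There are at most $K^{2k}$ pairs $(I,J)$, so (U2) fails with probability at most $\sum_{k\ge1}(2K^{-5})^k=O(K^{-5})$.

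Assume both properties. Take any $v$ and any stage $k$, and let $J=\{j_1,\dots,j_k\}$. For $j\in J$ we have $\xi_{ij}\le A_{ij}\le m_i$, so $Q(m_i)\le U_{ij}$. Since $\tau\ge m_i$ for $i\in I$, (U2) gives

$$kQ(\tau)\le\sum_{i\in I}Q(m_i)\le14\ln K. \tag{5}$$

An entry with $A_{ij}>y$ has $\xi_{ij}>y-W$. Iterating (4), it satisfies

$$U_{ij}<Q(y-W)\le\rho\big(Q(y)+1/K\big).$$

For $W=0$ this needs no assumption on the distribution. By (U1), reading the entries above $y$ in one row or column costs $O(\rho KQ(y)+\rho+\log K)$.

By (5), all the scans of the stage together cost $O(\rho K\log K)$. Choosing $I$ fits within the same bound, and there are $O(\log K)$ stages. ■

The next lemma says that many spread variables rarely come close to their thresholds without one of them crossing.

**Lemma 8** *Let $Y_1,\dots,Y_m$ be independent and $\lambda$-spread, and fix reals $\theta_1,\dots,\theta_m$. The probability that $Y_e\le\theta_e$ for all $e$, while $Y_e>\theta_e-\lambda$ for at least $z$ indices $e$, is at most $\exp(m/K)\,2^{-z}$.*

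**Proof** Let $H$ be the event that $Y_e\le\theta_e$ for all $e$. Let $Z$ count the indices with $Y_e>\theta_e-\lambda$. Then

$$\mathbb E[2^Z\mathbf 1_H]=\prod_e\big(\Pr[Y_e\le\theta_e]+\Pr[\theta_e-\lambda<Y_e\le\theta_e]\big)\le(1+1/K)^m.$$

Markov's inequality completes the proof. ■

An adversary who knows $A$ can create $K$ exact ties in row $i$ by choosing $v_j=-A_{ij}$. The degrees of near-tie graphs can therefore be as large as $K$. Their density, however, stays small.

**Lemma 9** *Let the entries of $A$ be independent and $\lambda$-spread, and let $d_0=4+3\lceil\log_2K\rceil$. With probability at least $1-K^{-4}$, the graph $N_{\lambda/3}(v)$ is $d_0$-sparse for every $v\in\mathbb R^K$.*

**Proof** Put $\eta=\lambda/3$, and suppose some $N_\eta(v)$ is not $d_0$-sparse. Passing to a component of a dense subgraph, we find a connected subgraph with $n\ge2$ vertices and more than $d_0n$ edges. Let $I$ be its rows, $J$ its columns, and $\mathcal T$ a spanning tree of it.

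With $u=A\otimes v$, define

$$\theta_{ij}=\eta\big(\lceil u_i/\eta\rceil-\lfloor v_j/\eta\rfloor\big).$$

Then $u_i-v_j\le\theta_{ij}<u_i-v_j+2\eta$. Consequently,

$$A_{ij}\le\theta_{ij}\ \text{ for all }(i,j),\qquad A_{ij}>\theta_{ij}-\lambda\ \text{ for all }(i,j)\in N_\eta(v). \tag{6}$$

On each tree edge, (6) forces $\theta_{ij}/\eta=\lceil A_{ij}/\eta\rceil+o_{ij}$ with an offset $o_{ij}\in\{0,1,2\}$. Moreover, $\theta_{ij}$ is a row term minus a column term. For any $(i,j)\in I\times J$, it therefore equals the alternating sum of the thresholds along the tree path from $i$ to $j$. So the tree, its offsets and the entries of $A$ on it determine all thresholds on $I\times J$, without reference to $v$.

There are at most $(3K^2)^{n-1}$ trees with offsets on $n$ vertices. Fix one, and condition on the entries of $A$ on its edges. The thresholds are now fixed. The other entries in $I\times J$ are still independent, and there are at most $|I||J|\le Kn/2$ of them.

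By (6), none of these entries exceeds its threshold, and more than $(d_0-1)n$ of them exceed their threshold minus $\lambda$. By Lemma 8, this has probability at most $e^{n/2}2^{-(d_0-1)n}$.

Since $2^{d_0-1}\ge8K^3$ and $3\sqrt e<8$, the total failure probability is at most

$$\sum_{n\ge2}(3K^2)^{n-1}e^{n/2}(8K^3)^{-n}\le\frac1{3K^2}\sum_{n\ge2}K^{-n}\le K^{-4}.\qquad■$$

**Proof of Theorem 2** Take $\lambda$ from Lemma 6. Then $W/\lambda=O(\phi\sqrt{\log K})$, and (a) follows from Lemma 7.

With probability at least $1-2K^{-4}$, every noise term has absolute value below $\sigma\sqrt{12\ln K}$. The range of $A$ then satisfies $R\le W+2\sigma\sqrt{12\ln K}$. Assume this event and that of Lemma 9. Like the event of Lemma 7, they involve neither $T$ nor the vertical weights.

Let $r$ and $d$ be the least powers of two with $r\ge\max(1,12R/\lambda)$ and $d\ge d_0$. Then

$$r=O((1+\phi)\log K),\qquad d=O(\log K).$$

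If $r>K$ or $d>K$, then $TK^2\le r^2d^2T$, so the worst-case bound of Theorem 1 already gives (b) and (c).

Otherwise the pair $(r,d)$ is among those tried. We have $4\delta\le\lambda/3$, so by Lemmas 3 and 9 its runs never abort. They receive an $\Omega(1/\log^2K)$ fraction of the steps, and Lemma 5 gives (b).

For $T\ge K^C$ there are at most $2T/K^C$ chunks. By Lemma 5, each costs $(1+\phi)^2K^{C+1+\varepsilon/2}(\log K)^{O(1)}$. This gives (c). ■

**Proof of Theorem 3** Choose $\lambda$ and $r$ as above. Here $R\le W$, and $r$ is not random. Let $d$ be the least power of two with $2^d\ge6K^5T^4$, so that $d=O(\log(KT))$. As before, we may assume $r,d\le K$.

The proof of Theorem 1 identifies the vectors that Algorithm 2 submits to Algorithm 3 if it does not abort. They are defined whether or not it aborts, and there are at most $T(r+1)\lceil\log_2T\rceil\le2KT^2$ of them. Each has the form $v=s_t+h$, where $h$ is determined by $A$, $r$ and $s_1,\dots,s_{t-1}$.

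Fix one such vector and condition on those earlier layers. For each row $i$, the variables $Y_j=A_{ij}+v_j$ are then independent and $\lambda$-spread.

Suppose row $i$ has more than $d$ neighbors in $N_{\lambda/3}(v)$. Let $j_0$ be a neighbor with the smallest $Y_j$, and put $\theta=Y_{j_0}+\lambda/3$. All the other $Y_j$ are at most $\theta$, and at least $d$ of them exceed $\theta-\lambda$. For fixed $i$ and $j_0$, conditioning on $Y_{j_0}$ and applying Lemma 8 bounds the probability of this by $e\,2^{-d}$.

A union bound over vectors, rows and choices of $j_0$ gives failure probability at most $2eK^3T^22^{-d}\le(KT)^{-2}$. Outside this event every row has degree at most $d$, so all the graphs are $d$-sparse. Lemmas 3 and 5 complete the proof. ■

## Appendix C. Lower Bounds

**Proof of Proposition 1** `CarpeDiem` opens the labels of layer $t\ge2$ in decreasing order of vertical weight. If $y^*$ is the best label so far, it opens the next label $y'$ whenever

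$$\gamma_t(y^*)<\max_j\gamma_{t-1}(j)+S^{1*}+s_t(y'),$$

where $S^{1*}\ge\max_{i,j}A_{ij}$.

Let row $i^*$ contain the largest entry of $A$. In every layer, give label $i^*$ vertical weight $-1$ and all other labels weight 0. The inequality then holds whenever $y^*,y'\ne i^*$. Hence at least $K-1$ labels are opened in every layer, and each opening inspects the open labels of the previous layer. ■

**Proof of Theorem 4** Let $P$ be a Boolean $n\times n$ matrix, and let $x_\ell,y_\ell\in\{0,1\}^n$ for $\ell=1,\dots,m$. Use plain labels $1,\dots,n$ and primed labels $1',\dots,n'$, with the following weights.

- The transition from $j$ to $i'$ has weight $P_{ij}$. All other transitions have weight 0.
- In layer $2\ell-1$, label $j$ has weight $x_\ell(j)$ and primed labels have weight $-3$.
- In layer $2\ell$, label $i'$ has weight $y_\ell(i)$ and plain labels have weight $-3$.

Take $W=1$ and $\sigma=1/\phi$. Since $35>10\sqrt{12}$, with probability at least $1-2K^{-4}$ every horizontal weight moves by less than $1/10$. Assume this happens.

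(i) Take $y_\ell=0$. Let $\mu$ be the largest entry of $\gamma_{2\ell-2}$, with $\mu=0$ for $\ell=1$. Then $\gamma_{2\ell-1}(j)$ is within $1/10$ of $\mu+x_\ell(j)$, while primed labels in that layer have reward below $\mu-1$.

It follows that $\gamma_{2\ell}(i')-\mu$ is within $1/5$ of the integer $\max_j(P_{ij}+x_\ell(j))$. This integer equals 2 exactly when entry $i$ of the Boolean product $Px_\ell$ is 1.

(ii) An optimal path uses no vertex of weight $-3$. Replacing such a vertex by one of the other kind would gain at least 3 in vertical weight and lose less than $2.4$ in horizontal weight. The path therefore alternates between plain and primed labels, and all its transitions from primed to plain labels have unperturbed weight 0.

Replacing its pair $(j,i')$ in layers $2\ell-1$ and $2\ell$ affects at most three transitions, so it changes the total noise by less than $0.6$. Hence that pair maximizes the integer $x_\ell(j)+P_{ij}+y_\ell(i)$.

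Let $P$ be the adjacency matrix of the graph, and let $x_\ell=y_\ell$ indicate the neighbors of vertex $\ell$. The maximum equals 3 exactly when $\ell$ lies in a triangle. ■
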